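# Consensus time in social networks with nonlinearly stubborn agents: A dichotomy over issue sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stubborn agents who cannot agree on one issue may still agree over a sequence of issues, as Tian and Wang showed for the Friedkin-Johnsen (F-J) model. Yet their criterion keeps stubbornness constant and does not say how many issues are needed. In this paper, the consensus time is studied when stubbornness varies, within a fixed factor, either with an agent's opinion or with the direction in which it moves. The network is any fixed digraph with a spanning tree, and all agents are partially stubborn. Firstly, we show that every rule which only raises stubbornness has worst-case consensus time at least of order $1+\kappa$, where $\kappa$ is a condition number of the network. Secondly, we prove that this order is attained on every such network, at each fixed accuracy, if the group's average stubbornness depends on the direction or is constant on no interval of opinions. The average is weighted by social power. Finally, for every finite mix of agent types, this condition is also necessary: when it fails, some networks need order $\kappa^2$ issues. Constant stubbornness is thus a degenerate, slow case.

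## 1. Introduction

Groups such as committees and negotiating bodies form opinions over long sequences of related issues. In the model of Friedkin and Johnsen (1999), attachment to initial opinions generally prevents agreement on a single issue. In Tian and Wang (2018), successive issues are linked through cognitive inertia, and partially stubborn agents are shown to reach consensus exactly when the influence network has a spanning tree. That paper leaves the evolution of stubbornness as future work. Concatenated F-J models have since been applied to climate negotiations (Bernardo et al., 2021). A basic question is: how many issues does a group need, and how does this depend on the way stubbornness evolves?

The available results on varying stubbornness mainly concern limits. In Wang et al. (2023), sufficient conditions for consensus are given when stubbornness changes with the issue. In Wang et al. (2026), stubbornness responds to votes, and the guaranteed contraction per issue is exponentially small in the number of agents. Opinion-dependent susceptibility over a single issue is studied in Amelkin et al. (2017) and Liu et al. (2017). To our knowledge, the order of the consensus time on general digraphs has not been determined for opinion-dependent or direction-dependent stubbornness.

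With constant stubbornness, the consensus time is the mixing time of a Markov chain. For lazy or continuous-time reversible chains, it is comparable to the mixing time of the time-averaged chain (Aldous, 1982; Peres and Sousi, 2015). On digraphs it can be much larger, because disagreement may circulate as a slowly damped wave. It is also sensitive to details: in Boczkowski et al. (2018), changing some holding probabilities on one particular graph lowers it from order $n^2$ to order $n^{3/2}$.

In this paper, we show that nonlinear stubbornness removes this source of delay on all networks with a spanning tree. Firstly, a simple lower bound is given in terms of a condition number $\kappa$. Secondly, direction-dependent stubbornness with net bias $\sigma>0$ is shown to halve disagreement in $O((1+\kappa)/\sigma)$ issues. Thirdly, a corresponding bound and the exact consensus value are obtained for continuous opinion-dependent stubbornness. Finally, these bounds are combined into a sufficient and necessary condition for the consensus time to be of order $1+\kappa$ on every such network (Theorem 4). Throughout, stubbornness varies within a fixed factor. The agents may follow different laws, and they use no information about the network.

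The mechanism has a classical counterpart. On a directed ring with identical agents, the opinion-dependent model is an upwind scheme for a scalar conservation law, and nonlinearity is known to damp periodic solutions of such laws (Lax, 1957; Chen and Frid, 1999; Panov, 2013). Related smoothing estimates for general operators, under convexity-type hypotheses, are in Crandall and Pierre (1982). We borrow truncation from Kruzhkov (1970), the doubling of variables from viscosity theory (Crandall et al., 1992), and correctors from Evans (1989). The main difficulty is that a general network has no spatial coordinate along which waves can be followed. We therefore compare each agent's own opinions at several issues, and pass from these comparisons to the whole group by Lemma 3.

Section 2 introduces the model. Section 3 gives the lower bound and the common tool. Sections 4 and 5 treat the two kinds of stubbornness, and Section 6 proves the dichotomy. Examples and conclusions follow in Sections 7 and 8.

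**Notation.** $\mathbf 1$ is the all-one vector and $\|\cdot\|$ is the maximum norm. For a vector $f$, $\operatorname{osc}f=\max f-\min f$. For a function $g$, $\operatorname{osc}_Jg$ is its oscillation on the interval $J$. Inequalities between vectors, maxima over issues, and $x\vee c=\max(x,c)$ are taken entrywise.

## 2. Preliminaries

### 2.1. Basic concepts on the influence network

Consider $n\ge2$ agents with a row-stochastic influence matrix $W$ and susceptibilities $\Xi=\operatorname{diag}(\xi_1,\dots,\xi_n)$. The digraph $\mathcal G(W)$ has an edge from $j$ to $i$ when $w_{ij}>0$. The following assumption holds throughout.

**Assumption 1.** $0<\xi_i<1$ for all $i$, and $\mathcal G(W)$ has a spanning tree.

We call $(W,\Xi)$ the network, and put
$$Q=(I-\Xi)^{-1}\Xi(W-I).$$
This matrix has nonnegative off-diagonal entries and zero row sums. Hence it satisfies the *maximum principle*: $(Qf)_i\le0$ whenever $f_i=\max f$. Moreover, $(I-\lambda Q)^{-1}$ is stochastic for every $\lambda>0$.

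Under Assumption 1, the kernel of $Q$ is spanned by $\mathbf 1$, and there is a unique probability vector $\nu$ with $\nu^TQ=0$ (Ren and Beard, 2005). We call $\nu_i$ the *social power* of agent $i$.

**Definition 1.** The condition number of the network is
$$\kappa=\max\{\operatorname{osc}f:\ \|Qf\|\le1\}.$$

Since $(Qf)_i$ is the social pressure on agent $i$, $\kappa$ is the largest disagreement compatible with unit pressure. Up to a factor of two, it is the condition number of Seneta (1993). The range of $Q$ is $\nu^\perp$, so for every vector $\varphi$ there is a vector $f$ with
$$Qf=\varphi-(\nu^T\varphi)\mathbf 1,\qquad 0\le f\le\kappa\operatorname{osc}\varphi. \tag{1}$$

### 2.2. The F-J model with nonlinear stubbornness

Let $x(s)\in[0,1]^n$ be the opinions with which the agents enter issue $s$. In Tian and Wang (2018), agent $i$ chooses its next opinion to minimize
$$(1-\xi_i)(x_i-x_i(s))^2+\xi_i\sum_jw_{ij}(x_i-x_j)^2 .$$
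The equilibrium is $x(s+1)=(I-\Xi W)^{-1}(I-\Xi)x(s)$, that is, $x(s+1)-x(s)=Qx(s+1)$.

We replace the first square by $2\int_{x_i(s)}^{x_i}F_i(x_i(s),b)\,db$, where $F_i(a,b)$ is the resistance of agent $i$ to moving from $a$ to $b$. The equilibrium condition becomes
$$F_i\big(x_i(s),x_i(s+1)\big)=(Qx(s+1))_i . \tag{2}$$
Fix $H\ge1$. Two kinds of laws are considered.

- **Direction-dependent stubbornness.** $F_i(a,b)=\alpha_i(b-a)$ for $b\ge a$, and $F_i(a,b)=\beta_i(b-a)$ for $b\le a$, where $\alpha_i,\beta_i\in[1,H]$.
- **Opinion-dependent stubbornness.** $F_i(a,b)=G_i(b)-G_i(a)$, where $g_i=G_i':[0,1]\to[1,H]$ is continuous. We extend $g_i$ by constants outside $[0,1]$.

In both cases,
$$h_i(s)\big(x_i(s+1)-x_i(s)\big)=(Qx(s+1))_i \tag{3}$$
for some $h_i(s)\in[1,H]$. Thus each step is an F-J step in which the stubbornness odds $(1-\xi_i)/\xi_i$ are multiplied by $h_i(s)$.

**Lemma 1.** Equation (2) has a unique solution $x(s+1)$, which is nondecreasing as a function of $x(s)$. Along a trajectory, $\max x(s)$ is nonincreasing and $\min x(s)$ is nondecreasing.

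**Proof.** Let $a=x(s)$. Define a map $b\mapsto b'$ by
$$F_i(a_i,b_i')+|q_{ii}|b_i'=\sum_{j\ne i}q_{ij}b_j .$$
Since $F_i(a_i,\cdot)$ has slope at least $1$, this map is a contraction with modulus $\max_i|q_{ii}|/(1+|q_{ii}|)$. Its fixed point is the unique solution.

Let $a\le\tilde a$ have successors $b$ and $\tilde b$. If $b-\tilde b$ had a positive maximum at $i$, then
$$0<F_i(a_i,b_i)-F_i(\tilde a_i,\tilde b_i)=(Q(b-\tilde b))_i\le0 .$$
Hence $b\le\tilde b$. The last claim follows because constant vectors are fixed. ∎

**Definition 2.** The consensus time $\tau_\varepsilon$ is the least $s$ such that $\operatorname{osc}x(s)\le\varepsilon$ for all $x(0)\in[0,1]^n$.

## 3. Consensus time of the F-J model over issue sequences

In this section, only the form (3) of the dynamics is used.

**Lemma 2.** Suppose that $h_i(s)\ge1$ and $|h_i(s)(e_i(s+1)-e_i(s))-(Qe(s+1))_i|\le\delta$ for all $i,s$. Then $\|e(s)\|\le\|e(0)\|+s\delta$.

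**Proof.** At a maximal entry $i$ of $e(s+1)$, the maximum principle gives $e_i(s+1)\le e_i(s)+\delta$. The same argument applies to $-e$. ∎

**Theorem 1.** Let the factors $h_i(s)\ge1$ in (3) be chosen by any rule. Then $\tau_\varepsilon\ge(1+\kappa)/5$ for $\varepsilon\le1/2$.

**Proof.** Choose $x(0)=f\in[0,1]^n$ with $\operatorname{osc}f=1$ and $\|Qf\|=1/\kappa$. Lemma 2 with $e(s)=x(s)-f$ gives $\operatorname{osc}x(s)\ge1-2s/\kappa$. Hence $\tau_\varepsilon\ge\max(1,\kappa/4)\ge(1+\kappa)/5$. ∎

The next lemma is used in both upper bounds. It says that after a long window of issues, nobody can be far above the average of the agents' highest values in that window.

**Lemma 3.** Let $u(0),\dots,u(w)\in[0,1]^n$. Suppose that for each $i$ and $1\le s\le w$ there is $h\in[1,H]$ with
$$(Qu(s))_i\ge h\,(u_i(s)-u_i(s-1)).$$
Put $U=\max_{0\le s\le w}u(s)$. Then $\max u(w)\le\nu^TU+H\kappa/w$.

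**Proof.** Let $M(s)=\max_{s\le t\le w}u(t)$. Given $s\ge1$ and $i$, choose $t\ge s$ with $u_i(t)=M_i(s)$. Then $u(t)\le M(s)$ with equality at $i$, and $u(t-1)\le M(s-1)$. Therefore
$$(QM(s))_i\ge(Qu(t))_i\ge h\,(M_i(s)-M_i(s-1))\ge H(M_i(s)-M_i(s-1)),$$
where the last step uses $M(s)\le M(s-1)$.

With the stochastic matrix $P=(I-Q/H)^{-1}$, this gives $M(s)\le PM(s-1)$. Hence $u(w)\le M(s)\le P^sU$ for all $s\le w$, and so
$$u(w)\le\bar U:=\frac1w\sum_{s=1}^wP^sU .$$
Since $QP=H(P-I)$, we have $Q\bar U=(H/w)(P^wU-U)$. Thus $\operatorname{osc}\bar U\le H\kappa/w$. The claim follows from $\nu^T\bar U=\nu^TU$. ∎

## 4. Opinion formation with direction-dependent stubbornness

Some agents may resist upward moves more, others downward moves, and others neither. We show that it suffices for these biases not to cancel. Define the *net bias* $\sigma=|\nu^T(\beta-\alpha)|$.

**Theorem 2.** Consider direction-dependent stubbornness with $\sigma>0$. There is a positive integer $T\le540H^2(1+\kappa)/\sigma$ such that every trajectory satisfies
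$$\operatorname{osc}x(s)\le(3/4)^{\lfloor s/T\rfloor}\operatorname{osc}x(0).$$

**Proof.** The reflection $x\mapsto\mathbf 1-x$ exchanges $\alpha$ and $\beta$, so we may assume $\nu^T(\beta-\alpha)=\sigma$. The dynamics commute with increasing affine changes of the opinion scale. It therefore suffices to prove $\operatorname{osc}x(T)\le3/4$ for $x(0)\in[0,1]^n$. Put
$$w=\lceil12H\kappa\rceil,\qquad T=\lceil44Hw/\sigma\rceil,\qquad A=\frac{2H}{\sigma T}.$$
Since $\sigma\le H$, we have $3w\le T\le540H^2(1+\kappa)/\sigma$. By (1), choose $f$ with $Qf=\beta-\alpha-\sigma\mathbf 1$ and $0\le f\le2H\kappa\le w$.

For $0\le r\le s\le t\le T$, define
$$Z_i(r,s,t)=x_i(s)-x_i(r)-x_i(t)-A(t-r+f_i)-\frac{T-r}{T}.$$
We claim that $Z\le0$. This is clear if $r=0$, $r=s$ or $s=t$. Suppose that the maximum over $(i,r,s,t)$ is attained with $1\le r<s<t$. Lowering $s$, $t$ or $r$ by one gives, respectively,
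$$x_i(s)-x_i(s-1)\ge0,\qquad x_i(t)-x_i(t-1)\le-A,\qquad x_i(r)-x_i(r-1)\le A+1/T .$$
By (2), these imply
$$(Qx(s))_i\ge0,\qquad(Qx(t))_i\le-\beta_iA,\qquad(Qx(r))_i\le\alpha_i(A+1/T).$$
The maximum principle then yields
$$0\ge(QZ(r,s,t))_i\ge A\big(\beta_i-\alpha_i-(Qf)_i\big)-\frac{\alpha_i}T\ge A\sigma-\frac HT>0,$$
a contradiction. The claim follows.

Consequently, for $T-3w\le r\le s\le t\le T$,
$$x_i(s)-x_i(r)-x_i(t)\le4Aw+\frac{3w}T\le\frac{11Hw}{\sigma T}\le\frac14. \tag{4}$$
Let $V$ be the minimum of $x$ over $[T-3w,T-2w]$, $U$ its maximum over $[T-2w,T-w]$, and $V'$ its minimum over $[T-w,T]$. By (4), $U\le V+V'+\frac14\mathbf 1$.

Apply Lemma 3 to $x$ on the middle window and to $\mathbf 1-x$ on the other two. Together with Lemma 1, this gives
$$\max x(T)\le\nu^TU+\tfrac1{12},\qquad \min x(T)\ge\max(\nu^TV,\nu^TV')-\tfrac1{12}.$$
Hence $\max x(T)\le2\min x(T)+\frac12$, and $\operatorname{osc}x(T)\le\frac12\max x(T)+\frac14\le\frac34$. ∎

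**Remark 1.** The proof applies to any history-dependent factors $h_i(s)\in[1,H]$ that are at most $\alpha_i$ on upward moves and at least $\beta_i$ on downward moves, provided $\nu^T(\beta-\alpha)=\sigma>0$.

## 5. Opinion formation with opinion-dependent stubbornness

Define the average stubbornness $\bar g=\sum_i\nu_ig_i$. Multiplying (2) by $\nu_i$ and summing gives the following property.

**Property 1.** The sum $\sum_i\nu_iG_i(x_i(s))$ does not depend on $s$. Hence the unique number $\chi$ with
$$\sum_i\nu_iG_i(\chi)=\sum_i\nu_iG_i(x_i(0))$$
lies between $\min x(s)$ and $\max x(s)$ for all $s$.

We first show that two extreme opinions cannot both survive if the average stubbornness differs between them.

**Lemma 4.** Let $\sigma,\eta>0$, and let $z$ be a trajectory with values in $[c,d]$, where $d-c\ge2\eta$. Suppose that $|\bar g(c)-\bar g(d)|\ge3\sigma$, and that $\sum_i\nu_i\operatorname{osc}_Jg_i\le\sigma$ for $J=[c,c+\eta]$ and $J=[d-\eta,d]$. Put $w=\lceil8H\kappa\rceil$ and $T=\lceil32Hw/\sigma\rceil$. Then
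$$\max z(T)\le d-\eta/4\qquad\text{or}\qquad\min z(T)\ge c+\eta/4 .$$

**Proof.** By reflection, assume $\bar g(c)\ge\bar g(d)+3\sigma$. Note that $\sigma\le H$. Let $a_i$ be the maximum of $g_i$ on $[d-\eta,d]$ and $b_i$ its minimum on $[c,c+\eta]$. Then $\nu^T(b-a)\ge\sigma$. Define
$$u_i=\frac{(z_i-d+\eta)\vee0}{\eta},\qquad v_i=\frac{(c+\eta-z_i)\vee0}{\eta}.$$
These are nonnegative, and $u_i(s)+v_i(s)\le1$. For each $i$ and $s\ge1$, we claim that
$$(Qu(s))_i\ge a'(u_i(s)-u_i(s-1)),\qquad(Qv(s))_i\ge b'(v_i(s)-v_i(s-1)) \tag{5}$$
for some $a'\in[1,a_i]$ and $b'\in[b_i,H]$.

If $u_i(s)=0$, the first inequality holds because its left side is nonnegative and its right side is nonpositive. Otherwise $\eta u(s)\ge z(s)-(d-\eta)\mathbf 1$ with equality at $i$, so
$$\eta(Qu(s))_i\ge(Qz(s))_i\ge G_i(z_i(s))-G_i\big(z_i(s-1)\vee(d-\eta)\big).$$
The mean value theorem now gives the first inequality. The second is symmetric.

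By (1), choose $f$ with $Qf=b-a-\nu^T(b-a)\mathbf 1$ and $0\le f\le2H\kappa\le w$. Put $A=2H/(\sigma T)$. For $0\le s\le t\le T$, define
$$Z_i(s,t)=u_i(s)+v_i(t)-A(t-s+f_i)-\frac{T-s}T .$$
If $s=0$ or $s=t$, then $Z_i\le1$. At a maximum of $Z$ with $1\le s<t$, we would have
$$u_i(s)-u_i(s-1)\ge-A-1/T,\qquad v_i(t)-v_i(t-1)\ge A .$$
By (5) and the maximum principle,
$$0\ge(QZ(s,t))_i\ge A\big(b_i-a_i-(Qf)_i\big)-\frac{a_i}T\ge A\sigma-\frac HT>0,$$
which is impossible. Hence $Z\le1$ everywhere.

Let $U$ be the maximum of $u$ over $[T-2w,T-w]$, and $V$ the maximum of $v$ over $[T-w,T]$. Then
$$U_i+V_i\le1+3Aw+\frac{2w}T\le1+\frac{8Hw}{\sigma T}\le\frac54 .$$
By (5), Lemma 3 applies to $u$ and $v$. Since $\max u(s)$ is nonincreasing,
$$\max u(T)+\max v(T)\le\frac54+\frac{2H\kappa}w\le\frac32 .$$
One of the two terms is therefore at most $3/4$, which is the assertion. ∎

Lemma 4 says nothing when $\bar g$ takes the same value at both extremes. We overcome this by comparing the trajectory with truncated ones.

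**Theorem 3.** Consider opinion-dependent stubbornness, with initial opinions in an interval $K\subseteq[0,1]$ of length $R$. Let $\sigma>0$ and $0<\eta\le\delta\le R$ satisfy:

(i) $\operatorname{osc}_J\bar g\ge6\sigma$ for every interval $J\subseteq K$ of length $\delta$;

(ii) $\sum_i\nu_i\operatorname{osc}_Jg_i\le\sigma$ for every interval $J\subseteq K$ of length $\eta$.

Then
$$\|x(s)-\chi\mathbf 1\|\le4\delta\qquad\text{for all}\quad s\ge\frac{3200H^4R^2}{\delta\eta\sigma}(1+\kappa).$$

**Proof.** By reflection, it suffices to prove $\max x(s)\le\chi+4\delta$. We may assume $\chi+4\delta<\max K$. By (i), choose $c_1,c_2\in[\chi+\delta,\chi+2\delta]$ with $|\bar g(c_1)-\bar g(c_2)|\ge6\sigma$. For $c\in\{c_1,c_2\}$, define
$$E_c(s)=\sum_i\nu_i\big[G_i(x_i(s)\vee c)-G_i(c)\big]\in[0,HR].$$

Fix $s$, and let $z$ be the trajectory with $z(0)=x(s)\vee c$. Lemma 1 gives $z(t)\ge x(s+t)\vee c$. Property 1 applied to $z$ gives
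$$E_c(s)-E_c(s+t)=\sum_i\nu_i\big[G_i(z_i(t))-G_i(x_i(s+t)\vee c)\big]\ge0. \tag{6}$$
In particular, $E_c$ is nonincreasing.

At any issue, let $p$ be the total social power of the agents with opinion at most $c$. By Property 1,
$$0=\sum_i\nu_i\big[G_i(x_i)-G_i(\chi)\big]\ge(1-p)\delta-pH(\chi-\min K).$$
Since $\delta+\chi-\min K\le R$, it follows that
$$p\ge\frac{\delta}{HR}. \tag{7}$$

Divide the issues into blocks of the length $T$ in Lemma 4. Consider a block starting at an issue $s$ with $d=\max x(s)>\chi+4\delta$. Some $c\in\{c_1,c_2\}$ satisfies $|\bar g(c)-\bar g(d)|\ge3\sigma$, and $d-c\ge2\eta$. Apply Lemma 4 to $z(0)=x(s)\vee c$. There are two cases.

- If $\max z(T)\le d-\eta/4$, then $\max x$ falls by at least $\eta/4$ during the block. This happens at most $4R/\eta$ times.
- If $\min z(T)\ge c+\eta/4$, then (6) and (7) show that $E_c$ falls by at least $\eta\delta/(4HR)$. For each of the two levels, this happens at most $4H^2R^2/(\eta\delta)$ times.

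Thus at most $12H^2R^2/(\eta\delta)$ blocks start with $\max x>\chi+4\delta$. Since $\max x$ is nonincreasing and $T\le264H^2(1+\kappa)/\sigma$, the theorem follows. ∎

**Corollary 1.** The following bounds hold for all $s\ge1$.

(i) Suppose that $g_i$ is $L_i$-Lipschitz, and that $|\bar g(a)-\bar g(b)|\ge k|a-b|$ on $[0,1]$ for some $k>0$. Put $L=\sum_i\nu_iL_i$. Then, for an absolute constant $C$,
$$\operatorname{osc}x(s)\le\frac{CH^4L}{k^2}\cdot\frac{1+\kappa}{s}.$$

(ii) Suppose that all agents share one nonconstant function $g$, real-analytic near $[0,1]$. Let $\mu-1$ be the largest multiplicity of a zero of $g'$ in $[0,1]$, with $\mu=1$ if there is none. Then, for a constant $C_g$ depending only on $g$,
$$\operatorname{osc}x(s)\le C_g\Big(\frac{1+\kappa}s\Big)^{1/\mu}.$$

**Proof.** Let the opinions lie in an interval $K$ of length $R$. With $\delta=R/16$, Theorem 3 bounds the number of issues after which they lie in an interval of length $R/2$.

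In (i), take $\sigma=k\delta/6$ and $\eta=\sigma/L$, noting that $k\le L$. The bound is a constant multiple of $H^4Lk^{-2}(1+\kappa)/R$.

In (ii), let $c$ and $C$ denote positive constants depending only on $g$. Let $\phi$ be the monic polynomial whose zeros are those of $g'$ in $[0,1]$, with multiplicities. Then $c|\phi|\le|g'|\le C|\phi|$. Put $B=\max_K|\phi|$. Some point of $K$ is at distance at least $cR$ from all zeros, so $B\ge cR^{\mu-1}$.

The function $g$ has finitely many monotone pieces, and all norms on polynomials of bounded degree are equivalent. Hence, for $J\subseteq K$ of length $\delta$,
$$\operatorname{osc}_Jg\ge c\int_J|\phi|\ge cRB .$$
On subintervals of length $\eta$, the oscillation is at most $C\eta B$. We may therefore take $\sigma=cRB$ and $\eta$ a small fixed multiple of $R$. The bound is $C(1+\kappa)R^{-\mu}$.

In both cases, summing over $R=1,\frac12,\frac14,\dots$ proves the claim. ∎

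**Corollary 2.** Theorem 3 and Corollary 1 hold for the continuous-time system $g_i(x_i)\dot x_i=(Qx)_i$, with time in place of $s$ and $\kappa$ in place of $1+\kappa$.

**Proof.** In the variables $y_i=G_i(x_i)$, this system has a Lipschitz vector field. Its implicit Euler scheme with step $\lambda$ is (2) with $\lambda Q$ in place of $Q$. That matrix comes from a network satisfying Assumption 1, with the same $\nu$ and with condition number $\kappa/\lambda$. Let $\lambda\to0$. ∎

## 6. A sufficient and necessary condition for order-optimal consensus

A *population* consists of finitely many laws $F^1,\dots,F^m$, all of the same kind, and positive shares $p_1,\dots,p_m$ summing to one. A network *carries* the population if the agents following $F^\ell$ have total social power $p_\ell$. No restriction is placed on where they are located. Put $\bar F=\sum_\ell p_\ell F^\ell$.

**Definition 3.** The population is *degenerate* if there are a constant $h$ and an interval $K\subseteq[0,1]$ of positive length such that $\bar F(a,b)=h(b-a)$ for all $a,b\in K$.

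For direction-dependent laws, this means zero net bias. For opinion-dependent laws, it means that $\bar g$ is constant on some interval. The next lemma constructs slow networks whenever $\bar F$ is nearly linear.

**Lemma 5.** Suppose that $|\bar F(a,b)-h(b-a)|\le\sigma|b-a|$ on an interval $K\subseteq[0,1]$ of length $R$, where $h\in[1,H]$ and $\sigma\ge0$. For every even $N\ge4$, there are a strongly connected network carrying the population, with $N/2\le\kappa\le N$, and initial opinions in $K$ such that
$$\operatorname{osc}x(s)\ge R\Big[1-50s\Big(\frac\sigma N+\frac1{N^2}\Big)\Big]\qquad\text{for all }s.$$

**Proof.** Take agents $(j,\ell)$ with $j\in\mathbb Z/N\mathbb Z$ and $1\le\ell\le m$, where $(j,\ell)$ follows $F^\ell$. Write $\bar x_j=\sum_\ell p_\ell x_{j\ell}$ and $\Lambda=4H^2N^2$. Let
$$(Qx)_{j\ell}=x_{j+1,\ell}-x_{j\ell}+\Lambda(\bar x_j-x_{j\ell}).$$
This corresponds to a strongly connected network with $\xi_i/(1-\xi_i)=1+\Lambda$ and $\nu_{j\ell}=p_\ell/N$.

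Taking $f_{j\ell}$ to be the cyclic distance from $j$ to $0$ shows that $\kappa\ge N/2$. Conversely, let $\|Qf\|\le1$. Averaging over $\ell$ gives $|\bar f_{j+1}-\bar f_j|\le1$. The differences $e_{j\ell}=f_{j\ell}-\bar f_j$ satisfy $|e_{j+1,\ell}-(1+\Lambda)e_{j\ell}|\le2$, so $\|e\|\le2/\Lambda$. Hence $\kappa\le N/2+4/\Lambda\le N$.

Let $\theta(y)=y_0+\frac R2\cos(2\pi y/N)$, where $y_0$ is the midpoint of $K$, and set $x_{j\ell}(0)=\theta(j)$. By (2), $|x_{j\ell}(s)-\bar x_j(s)|\le2HR/\Lambda$ for all $s$. Each law is $H$-Lipschitz in each argument. Averaging (2) over $\ell$ therefore gives
$$\Big|h_j(s)\big(\bar x_j(s+1)-\bar x_j(s)\big)-\big(\bar x_{j+1}(s+1)-\bar x_j(s+1)\big)\Big|\le\frac{4H^2R}\Lambda=\frac R{N^2},$$
with $h_j(s)\ge1$ and $|h_j(s)-h|\le\sigma$.

We have $|\theta'|\le\pi R/N$ and $|\theta''|\le20R/N^2$. By Taylor's formula, the wave $\theta(j+s/h)$ satisfies the same inequality with right side $\pi\sigma R/N+20R/N^2$. Lemma 2 on the ring now gives
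$$|\bar x_j(s)-\theta(j+s/h)|\le sR\Big(\frac{\pi\sigma}N+\frac{21}{N^2}\Big).$$
The oscillation of the wave over $j$ equals $R$ at $s=0$, and is always at least $R\cos(\pi/N)\ge R(1-5/N^2)$. The claim follows from $\operatorname{osc}x\ge\operatorname{osc}\bar x$. ∎

**Theorem 4.** Fix a population of direction-dependent laws or of opinion-dependent laws.

(i) If it is not degenerate, then for every $\varepsilon\in(0,1/2]$ there is a constant $C$, depending only on $\varepsilon$ and the population, such that
$$\frac{1+\kappa}5\le\tau_\varepsilon\le C(1+\kappa)$$
on every network that carries it and satisfies Assumption 1.

(ii) If it is degenerate, then there are $\varepsilon\in(0,1/2]$ and strongly connected networks carrying it, with arbitrarily large $\kappa$, on which $\tau_\varepsilon\ge\kappa^2/100$.

**Proof.** (i) The lower bound is Theorem 1. For direction-dependent laws, the upper bound is Theorem 2.

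For opinion-dependent laws, take $K=[0,1]$ and $\delta=\varepsilon/8$. The oscillation of $\bar g$ on an interval of length $\delta$ is positive and depends continuously on the interval. Call its minimum $6\sigma>0$. By uniform continuity, choose $\eta\le\delta$ such that each of the $m$ stubbornness functions varies by at most $\sigma$ on intervals of length $\eta$. Theorem 3 applies, and none of these parameters depends on the network.

(ii) Apply Lemma 5 with $\sigma=0$ and take $\varepsilon=R/2$. ∎

**Remark 2.** Lemma 5 also shows that the rates above are sharp in the worst case. For net bias $\sigma>0$, its networks have $\tau_{1/2}\ge\min(\kappa/\sigma,\kappa^2)/200$. For fixed $H$, this matches Theorem 2 whenever $\kappa\ge1/\sigma$. In Corollary 1(ii), $g$ varies by $O(R^\mu)$ on a suitable interval of length $R$. Taking $R$ to be a small multiple of $(\kappa/s)^{1/\mu}$ gives a matching lower bound for $\kappa\le s\le\kappa^2/200$.

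## 7. Examples

The following examples are direct consequences of the theorems.

**Example 1.** (A biased minority) Consider a directed ring with an even number $n\ge4$ of agents and $\xi_i=1/2$, so that $\kappa=n/2$. With constant stubbornness, Lemma 5 with $m=1$ gives $\tau_{1/2}\ge n^2/100$. Now let $b\ge1$ agents, placed anywhere, double their resistance to downward moves. Then $\sigma=b/n$, and Theorem 2 gives $\tau_{1/2}=O(n^2/b)$. Making any fixed fraction of the agents more stubborn in this way reduces the consensus time to order $n$.

**Example 2.** (Stubborn extremists) Let $g_i(a)=1+(2a-1)^2$ for all agents. By Corollary 1(ii), $\operatorname{osc}x(s)\le C\sqrt{(1+\kappa)/s}$ under Assumption 1, with $C$ absolute.

**Example 3.** (Two camps) Let one camp have stubbornness $1+a$ and the other $2-a$. Then $\bar g$ has slope $p_1-p_2$. The consensus time is of order $1+\kappa$ on all networks carrying this population if and only if the camps have unequal social power.

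**Example 4.** (Exact averaging) Let $-Q$ be the Laplacian of a strongly connected weight-balanced digraph. Corollary 2 with $g_i(a)=1+a$ concerns the memoryless protocol
$$\dot y_i=\sum_{j\ne i}q_{ij}\big(\sqrt{1+2y_j}-\sqrt{1+2y_i}\big),\qquad y(0)\in[0,3/2]^n .$$
It converges to the exact initial average, with error at most $C\kappa/t$ for an absolute constant $C$. On the directed ring with unit weights, it reaches any fixed accuracy in time $O(n)$, whereas $\dot y=Qy$ needs order $n^2$ in the worst case.

## 8. Conclusions

In this paper, the consensus time of the F-J model over issue sequences has been studied under direction-dependent and opinion-dependent stubbornness. For nondegenerate populations, it is of order $1+\kappa$ at each fixed accuracy on every network satisfying Assumption 1. No rule that only raises stubbornness can improve this order. For degenerate populations, including the classical linear model, some networks need order $\kappa^2$ issues. The numerical constants have not been optimized. Time-varying networks, vector opinions, and laws that depend on both opinion and direction remain to be classified.
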